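# What a Passed Consistency Test Certifies: Detection Limits for Weakly Colored Process Noise under Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample certificates for linear systems with noisy state measurements and unknown covariances usually assume white noise. Modares recently paired such certificates with an instrumental-variable (IV) test of the model class. This paper determines how far any such test can be improved against weakly colored process noise. We consider stable Gaussian plants near a white-noise plant with nonsingular state matrix $A$ and noise covariances $W,V\succ0$. The process noise is an autoregression of order $p$ with small coefficients in a prescribed matrix algebra. Exactly three cases occur: the smallest color uniformly detectable from $T$ samples is of order $T^{-1/2}$, is of order $T^{-1/(2p+2)}$, or does not decrease. For unrestricted coefficients in dimension $n$, the order is $(n/T)^{1/(2p+2)}$ if $AW+WA^\top$ is definite, with constants that depend on $p$ and the conditioning but not on $n$. Otherwise, some colored plants reproduce the data of a white plant exactly. These lower bounds allow known dynamics and adaptive inputs of unlimited power, and one semidefinite feasibility test attains the rates. Separate bounds on the two noise covariances that stay valid against unrestricted coefficients converge no faster than $(n/T)^{1/(2p+2)}$, even when the noise is truly white. Model certificates keep the rate $T^{-1/2}$. However, with $m$ bounded-power inputs, their constant must grow exponentially in $p$ while $pm<n$.

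## I. Introduction

Data-driven control increasingly relies on certificates, that is, model sets and covariance bounds that hold with prescribed probability after one experiment. When the state is measured with noise, delayed instruments provide such guarantees [1], [2]. The framework of Modares [1] needs no knowledge of the noise covariances. It certifies the model and the effective-noise covariance, and it estimates the process and measurement covariances separately, all at the rate $\sqrt{\log T/T}$. These results assume white noise, so [1, Thm. 5] adds a consistency test and illustrates it on autoregressive process noise. That test eventually rejects whenever two IV estimates have different limits. Its detection rate, the best possible rate, and the guarantees that survive a passed test are not determined there.

Several ingredients of this question are classical. Overidentification tests have no local power in some directions [3], and they do not in general protect confidence sets [4]. In scalar models, moving-average dynamics can be confounded with measurement noise [5], [6]. Closest to this paper, Fiorentini and Sentana [7] show that tests for serial correlation in univariate unobserved-component models can face singular information, and they construct tests for that situation. Singular information leads to fractional rates [8], so the exponent $1/4$ for $n=p=1$ is anticipated by that work. The detection of hidden persistent forcing is studied in [9]. To our knowledge, the multivariable classification, the definiteness threshold, and the sharp dependence on dimension obtained below are new.

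The exponential bound for model certificates uses the ill-conditioning of systems with few inputs [10]. Exponential identification bounds are known for specially constructed, weakly excited systems [11]. Here the bound holds at every well-conditioned plant with few inputs, although the noise has full rank.

The main contributions are:

- *Detection boundary.* For weak autoregressive process noise near a stable Gaussian plant with nonsingular $A$ and $W,V\succ0$, an algebraic criterion selects one of three regimes (Theorem 1). For unrestricted coefficients, the boundary is sharp in both $n$ and $T$ (Theorem 2).
- *A rate-optimal convex test.* One skew-symmetric moment is added to the delayed-IV moments. On the three-state benchmark of [1], it detects scalar first-order color of size $T^{-1/2}$. The test of [1] cannot beat $T^{-1/4}$ with any admissible instruments (Proposition 1).
- *Noise certificates after testing.* Separate covariance bounds that are valid against unrestricted weak color have optimal rate $(n/T)^{1/(2p+2)}$ when $AW+WA^\top$ is definite. They cannot converge when this matrix has eigenvalues of both signs (Theorem 3).
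- *Model certificates after testing.* For $p<n$, sufficiently weak color, unit-power inputs and long records, one singular value determines the optimal radius up to factors polynomial in $n$ and $p$. It is exponentially small in $p$ when $pm<n$ (Theorem 4).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\operatorname{sym}X=(X+X^\top)/2$ and $\operatorname{skew}X=(X-X^\top)/2$, and $\operatorname{col}$ stacks vectors. Definite means positive or negative definite. TV and KL denote total variation distance and Kullback–Leibler divergence. Pinsker's inequality is $\mathrm{TV}^2\le\mathrm{KL}/2$. The lag variable $z$ ranges over the unit circle.

## II. Problem Formulation and Standing Assumptions

### A. System Model and Assumptions

Consider
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=x_k+\upsilon_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $1\le m\le n$. The process noise obeys
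$$\omega_k=\sum_{j=1}^pF_j\omega_{k-j}+\varepsilon_k,\qquad p\ge1.\tag{2}$$
The sequences $\varepsilon_k\sim\mathcal N(0,W)$ and $\upsilon_k\sim\mathcal N(0,V)$ are i.i.d. and mutually independent. A *plant* is a tuple $s=(\theta,W,V,F)$ with $\theta=[A\ B]$. Its *color* is $|F|:=\sum_j\|F_j\|$, and it is *white* if $F=0$.

With $\phi_k:=\operatorname{col}(y_k,u_k)$, the measurements satisfy
$$y_{k+1}=\theta\phi_k+\tilde w_k,\qquad \tilde w_k:=\omega_k+\upsilon_{k+1}-A\upsilon_k.\tag{3}$$
We write $R_h:=\mathbb E[\omega_k\omega_{k-h}^\top]$ and $\Sigma:=\mathbb E[\tilde w_k\tilde w_k^\top]=R_0+V+AVA^\top$.

A plant is *$\kappa$-regular*, for $\kappa\ge1$, if $|F|\le1/2$ and
$$\|A^j\|\le\kappa e^{-j/\kappa}\ \ (j\ge0),\qquad \|A^{-1}\|,\|B\|\le\kappa,\qquad \kappa^{-1}I\preceq W,V\preceq\kappa I.$$

**Assumption 1.** A regular plant starts in its unforced steady state. That is, the noises are stationary on $\mathbb Z$, $u_k=0$ for $k<0$, and $x_0=\sum_{j\ge0}A^j\omega_{-1-j}$.

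**Assumption 2.** The nominal plant $s^\star=(\theta^\star,W^\star,V^\star,0)$ is white and $\kappa$-regular. A bound $\bar\theta\ge\|\theta^\star\|+1$ is known.

Fix $\delta\in(0,1/10]$. The letters $c,C$ denote positive constants that depend only on $(\kappa,\bar\theta,\delta)$ and may change between lines. Subscripts show any further dependence.

Let $\mathcal U_r$ consist of the plants with
$$\|\theta-\theta^\star\|,\ \|W-W^\star\|,\ \|V-V^\star\|,\ |F|\ \le r.$$
On this set $\|A^j\|\le\kappa(e^{-1/\kappa}+\kappa r)^j$. We always take $0<r\le c$, so that every plant in $\mathcal U_r$ is $2\kappa$-regular and has $\|\theta\|\le\bar\theta$.

### B. Experiments and Tests

An *experiment* chooses $u_k$ as a measurable function of $y_{0:k}$ and an independent random seed $e$. Its power is unrestricted. It is *delayed* if $u_k$ does not use $y_k$, as in [1, Assumption 4]. The law of the record $(e,y_{0:T},u_{0:T-1})$ is denoted $\mathbb P_s$.

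The null class $\mathcal H_0$ contains every white plant with $\|\theta\|\le\bar\theta$, $W\succ0$, $V\succeq0$, and $x_0$ independent of $(\omega_k,\upsilon_k)_{k\ge0}$. These plants need not be regular or stable.

Structural knowledge of the color is expressed by an *algebra* $\mathfrak A$, meaning a subspace of $\mathbb R^{n\times n}$ that contains $I$ and is closed under products. Examples are the scalar matrices, used in the simulations of [1], the diagonal matrices, and all matrices.

The *detection boundary* $\rho_T(\mathfrak A)$ is the infimum of those $\rho>0$ for which some experiment and test reject

- with probability at most $\delta$ at every plant in $\mathcal H_0$, and
- with probability at least $1-\delta$ at every $s\in\mathcal U_r$ with $F_1,\dots,F_p\in\mathfrak A$ and $|F|\ge\rho$.

Always $\rho_T\le r$. To prove $\rho_T\ge\rho$, it suffices to find a null law within TV distance $\delta$ of one such alternative, or of a mixture of them.

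## III. Detection Limits and Certificates after Testing

### A. Exchanging Process-Noise Color for Measurement Noise

The first lemma bounds what feedback can contribute. Write $y=y^0+\mathcal Tu$, where
$$y^0_k:=\sum_{j\ge0}A^j\tilde w_{k-1-j}=\upsilon_k+\sum_{j\ge0}A^j\omega_{k-1-j}$$
is the free response, and $\mathcal T$ is the strictly causal filter with transfer function $G(z)=z(I-Az)^{-1}B$.

**Lemma 1.** Consider two stable systems (1), started as in Assumption 1, with stationary Gaussian process noises and measurement covariances at least $I/(2\kappa)$. Let $f,f'$ be the spectral densities of their free responses. For every experiment:

(i) If $\theta=\theta'$, the record is the same function of $(e,y^0_{0:T})$ for both systems.

(ii) With $E_u:=\mathbb E\sum_k\|u_k\|^2$ evaluated under the first system,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le CT\sup_z\|f-f'\|_F^2+CE_u\sup_z\|G-G'\|^2.\tag{4}$$
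The last term is omitted when $\theta=\theta'$.

*Proof.* Part (i) follows by constructing $y_0,u_0,y_1,\dots$ recursively.

For (ii), let $\mathcal C,\mathcal C'\succeq I/(2\kappa)$ be the covariances of $y^0_{0:T}$, and let $\mathrm{KL}_0$ be the divergence under zero input. It is at most the symmetrized divergence, which equals
$$\tfrac12\operatorname{tr}\big[\mathcal C^{-1}(\mathcal C'-\mathcal C)\mathcal C'^{-1}(\mathcal C'-\mathcal C)\big]\le C\|\mathcal C-\mathcal C'\|_F^2.$$
Both matrices are block Toeplitz, so Parseval's identity bounds this by the first term of (4).

Factor $\mathcal C'=LL^\top$ with $L$ block lower triangular. The standardized innovation of the second system is
$$[L^{-1}(y-\mathcal T'u)]_k=[L^{-1}y^0]_k+b_k,\qquad b:=L^{-1}(\mathcal T-\mathcal T')u,$$
where $y^0=y-\mathcal Tu$ and $b_k$ is determined by $(e,y_{0:k-1})$. Given this past, the innovation is $\mathcal N(0,I)$ under $\mathbb P'$. Under $\mathbb P$ it is $\mathcal N(a_k+b_k,S_k)$, where $a_k$ and $S_k$ are as for zero input. The chain rule and $\|a_k+b_k\|^2\le2\|a_k\|^2+2\|b_k\|^2$ give $\mathrm{KL}\le2\mathrm{KL}_0+\mathbb E\|b\|^2$. Finally, $\|L^{-1}\|^2\le2\kappa$ and $\|\mathcal T-\mathcal T'\|\le\sup_z\|G-G'\|$. ∎

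The hard alternatives are autoregressions that imitate a moving average. For $\|M\|\le1/3$, define
$$F_j(M):=-(-M)^j,\qquad j=1,\dots,p.$$
Then $\|M\|\le|F(M)|\le\frac32\|M\|$, and every $F_j(M)$ lies in $\mathfrak A$ if $M$ does.

**Lemma 2.** Let $(\theta,W,V,0)$ be $2\kappa$-regular and let $\|M\|\le1/3$. Let $\mathbb Q_M$ be the law of the record when (2) is replaced by $\omega_k=\varepsilon_k+M\varepsilon_{k-1}$. For every experiment:

(i) $\mathrm{TV}(\mathbb P_{(\theta,W,V,F(M))},\mathbb Q_M)\le C\sqrt T\,\|M^{p+1}\|_F$.

(ii) Suppose $D:=A^{-1}MW$ is symmetric, or equivalently that $MWA^\top$ is symmetric. Set
$$V^\circ:=V-D,\qquad W^\circ:=W+MWM^\top+D+ADA^\top.\tag{5}$$
If $V^\circ\succeq0$ and $W^\circ\succ0$, which holds when $\|M\|\le c$, then $\mathbb Q_M$ is the law of the white plant $(\theta,W^\circ,V^\circ,0)$ started in steady state.

*Proof.* The autoregressive polynomial is $\alpha(z)=\sum_{j=0}^p(-Mz)^j$, and $\|\alpha(z)^{-1}\|\le2$. Since $(I+Mz)\alpha(z)=I-(-Mz)^{p+1}$,
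$$\alpha(z)^{-1}=I+Mz+(-Mz)^{p+1}\alpha(z)^{-1}.\tag{6}$$
The two process-noise spectra are $\alpha^{-1}W\alpha^{-*}$ and $(I+Mz)W(I+Mz)^*$. By (6), they differ by at most $C\|M^{p+1}\|_F$ in Frobenius norm, and so do the free-response spectra. Lemma 1 and Pinsker's inequality give (i).

For (ii), the effective noise of the moving-average system is uncorrelated beyond lag one. Its remaining covariances are
$$\mathbb E[\tilde w_k\tilde w_{k-1}^\top]=MW-AV=-AV^\circ,$$
$$\mathbb E[\tilde w_k\tilde w_k^\top]=W+MWM^\top+V+AVA^\top=W^\circ+V^\circ+AV^\circ A^\top.$$
These are the covariances of the white plant. Hence $\tilde w$, and therefore $y^0$, has the same Gaussian law in both systems. Lemma 1(i) concludes the proof. ∎

The test of [1] is insensitive to every such moving average, whether or not $D$ is symmetric.

**Proposition 1.** In the setting of Lemma 2, run the test of [1, Thm. 5] with total confidence budget $\delta$ and a prior containing $\theta$. Allow any inputs and instruments that satisfy the rank and measurability conditions of [1, Assumptions 3–4]. At the plant $(\theta,W,V,F(M))$, the rejection probability is at most
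$$\delta+C\sqrt T\,\|M^{p+1}\|_F.$$

*Proof.* By Lemma 2(i), it suffices to bound the rejection probability under $\mathbb Q_M$ by $\delta$. The proof of [1, Thm. 5(i)] shows deterministically that there is no rejection on the events of [1, Lemmas 2 and 4]. The probabilities of these events are derived from two properties of the noise.

The first is that the $\tilde w_k$ of each parity are i.i.d. Gaussian. This remains true under $\mathbb Q_M$.

The second is that $\tilde w_k$ is a sum of two i.i.d. Gaussian sequences whose covariances add to $\Sigma$, each being an innovation sequence for a filtration in which the instruments are predictable. Under $\mathbb Q_M$, take the sequences $M\varepsilon_{k-1}-A\upsilon_k$ and $\varepsilon_k+\upsilon_{k+1}$. The instruments at time $k$ are measurable for $\mathcal G_k:=\sigma(e,(\varepsilon_{j-1},\upsilon_j)_{j<k})$. The filtrations $(\mathcal G_k)$ and $(\mathcal G_{k+1})$ therefore serve for the two sequences. ∎

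**Remark 1.** Taking $M=tI$ shows that this test cannot uniformly detect colors of smaller order than $T^{-1/(2p+2)}$, for any algebra. If $n\ge2$ and the coefficients are unrestricted, taking $M\neq0$ with $M^2=0$ shows that it misses a fixed color for all $T$.

### B. Hiding the Direction of the Color

To capture the dimension, we randomize a rank-one $D$ and adjust the covariances so that every alternative imitates the same white plant. The computation follows the second-moment method for spiked covariances, see e.g. [12].

**Lemma 3.** For $0<|t|\le c$, there is a continuous family of plants, indexed by unit vectors $v$,
$$s_v=(\theta^\star,W_v,V^\star+tvv^\top,F(M_v)),\qquad M_v:=tA^\star vv^\top W_v^{-1},$$
whose moving-average laws $\mathbb Q_{M_v}$ all equal $\mathbb P_{s^\star}$. It satisfies
$$\|W_v-W^\star\|\le C|t|,\qquad c|t|\le|F(M_v)|\le C|t|,$$
and $v^\top(W_v-W^\star)v\ge|t|/2$ if $t<0$. For uniform $v$ and every experiment,
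$$\mathrm{TV}\big(\mathbb P_{s^\star},\,\mathbb E_v\mathbb P_{s_v}\big)\le C_p|t|^{p+1}\sqrt{T/n}.\tag{7}$$

*Proof.* Write $A=A^\star$ and $D=tvv^\top$. For $|t|\le c$, the map
$$X\mapsto W^\star-D-ADA^\top-ADX^{-1}DA^\top$$
is a contraction of the set of symmetric $X$ with $\|X-W^\star\|\le1/(2\kappa)$ into itself. Let $W_v$ be its fixed point, which is continuous in $v$. The last term has norm at most $Ct^2$, which gives the claims on $W_v$. Regularity gives $c|t|\le\|M_v\|\le C|t|$. Substitution in (5) yields $(W^\circ,V^\circ)=(W^\star,V^\star)$, so $\mathbb Q_{M_v}=\mathbb P_{s^\star}$.

We next factor the covariance difference. We have $M_v^2=\lambda M_v$ with $\lambda=tv^\top W_v^{-1}Av$. The last term of (6) is therefore $b(z)M_v$, with a scalar $|b(z)|\le2|\lambda|^p$. The two process-noise spectra differ by
$$bM_vW_v+\bar bW_vM_v^\top+(b\bar z+\bar bz+|b|^2)M_vW_vM_v^\top.$$
Here $M_vW_v=tAvv^\top$ and $M_vW_vM_v^\top=t^2(v^\top W_v^{-1}v)Avv^\top A^\top$. So the difference equals $U_vh_v(z)U_v^\top$, where $U_v:=[v\ \ Av]$ and
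$$\|h_v(z)\|\le\beta:=(C|t|)^{p+1}.$$

Let $\mathcal C$ be the covariance of $y^0_{0:T}$ under $s^\star$. Let $\mathcal S$ map $\omega\in\ell^2(\mathbb Z;\mathbb R^n)$ to $(\sum_jA^j\omega_{k-1-j})_{k=0}^T$, and let $\mathcal H_v$ be the convolution operator with symbol $h_v$. After whitening by $\mathcal C$, the free response under $s_v$ has covariance $I+\Delta_v$, where
$$\Delta_v=J_v\mathcal H_vJ_v^\top,\qquad J_v:=\mathcal C^{-1/2}\mathcal S(I\otimes U_v).$$
The operator $J_v$ is linear in $v$, with $\|J_v\|\le C$ and $\|J_v\|_F^2\le CT$. In particular, $\|\Delta_v\|\le1/2$.

Let $L_v$ be the likelihood ratio of $\mathcal N(0,I+\Delta_v)$ to $\mathcal N(0,I)$. Gaussian integration gives
$$\mathbb E[L_vL_w]=\det(I-\Delta_v\Delta_w)^{-1/2}.$$
The nonzero eigenvalues of $\Delta_v\Delta_w$ have modulus at most $1/4$. They are also those of $\mathcal H_v(J_v^\top J_w)\mathcal H_w(J_w^\top J_v)$, so the sum of their moduli is at most the nuclear norm of this operator. Hence
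$$\mathbb E[L_vL_w]\le\exp\big(\beta^2\|J_v^\top J_w\|_F^2\big)=\exp(\beta^2w^\top Q_vw)$$
for some $Q_v\succeq0$. For an orthonormal basis $(e_i)$, we have $\sum_iU_{e_i}U_{e_i}^\top=I+AA^\top$. Thus $\sum_iJ_{e_i}J_{e_i}^\top\preceq CI$ and $\operatorname{tr}Q_v\le C\|J_v\|_F^2\le CT$.

Write a standard Gaussian vector as $g=\|g\|w$, with $w$ uniform and independent of $\|g\|$. Jensen's inequality in $\|g\|^2$ gives
$$\mathbb E_we^{\beta^2w^\top Q_vw}\le\mathbb Ee^{\beta^2g^\top Q_vg/n}\le(1-C\beta^2T/n)^{-1/2}$$
whenever $C\beta^2T/n\le1/2$. The chi-square divergence of the mixture is then at most $C\beta^2T/n$. Together with Lemma 1(i), this proves (7). In the remaining range, (7) is trivial. ∎

### C. A Convex Test with a Skew-Symmetric Moment

By Proposition 1, an optimal test needs a moment beyond those of [1]. The next measurement provides one. For a white plant and a delayed experiment, $\mathbb E[\tilde w_ky_{k+1}^\top]=W+V$. This matrix is unknown, but its skew part is zero.

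Let $\langle\cdot\rangle$ denote the average over the $N:=T-p-1$ indices $k=p+1,\dots,T-1$. Define
$$\psi_k:=\operatorname{col}(u_k,\phi_{k-1},\dots,\phi_{k-p-1}),\qquad \xi_k:=\operatorname{col}(y_{k+1},y_k,\psi_k),$$
$$\hat q:=1+\|\langle\xi_k\xi_k^\top\rangle\|,\qquad \tau:=L_0\,\hat q^{3/2}\sqrt{pn/T}.$$
The dimension of $\xi_k$ is at most $7pn$. With $\tilde w_k(\theta'):=y_{k+1}-\theta'\phi_k$, let
$$\Theta_T:=\Big\{\theta':\ \|\theta'\|\le\bar\theta,\ \ \|\langle\tilde w_k(\theta')\psi_k^\top\rangle\|\le\tau,\ \ \|\operatorname{skew}\langle\tilde w_k(\theta')y_{k+1}^\top\rangle\|\le\tau\Big\}.\tag{8}$$
The test rejects if $\Theta_T=\emptyset$. This is a feasibility problem with three linear matrix inequalities. It does not use $s^\star$, $\kappa$ or $\mathfrak A$.

**Lemma 4.** There is $L_0$, depending only on $\bar\theta$ and $\delta$, with the following property. If $T\ge L_0pn$, then $\mathbb P_s[\theta\in\Theta_T]\ge1-\delta$ for every $s\in\mathcal H_0$ and every delayed experiment.

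*Proof.* Constants in this proof do not depend on $\kappa$. Put
$$\zeta_k:=\omega_k+\upsilon_{k+1},\qquad\nu_k:=-A\upsilon_k,\qquad\bar y_k:=Ax_k+Bu_k.$$
Then $\tilde w_k=\zeta_k+\nu_k$ and $y_{k+1}=\bar y_k+\zeta_k$, so
$$\operatorname{skew}(\tilde w_ky_{k+1}^\top)=\operatorname{skew}\big(\zeta_k\bar y_k^\top+\nu_k\bar y_k^\top+\nu_k\zeta_k^\top\big).\tag{9}$$

Let $\sigma^2:=\|\Sigma\|$. Each of $(\zeta_k)$ and $(\nu_k)$ is i.i.d. with covariance at most $\Sigma$, and the $\tilde w_k$ of one parity are i.i.d. with covariance $\Sigma$. For $L_0$ large, Gaussian sample-covariance concentration gives, with probability at least $1-\delta/2$,
$$\|\langle\zeta_k\zeta_k^\top\rangle\|,\ \|\langle\nu_k\nu_k^\top\rangle\|\le4\sigma^2,\qquad\|\langle\tilde w_k\tilde w_k^\top\rangle\|\ge\sigma^2/4.$$
By (3), the last norm is at most $(1+\bar\theta^2)\hat q$, so $\sigma^2\le C\hat q$. On this event, the empirical second moment of $\operatorname{col}(\psi_k,\bar y_k,\nu_k)$ has norm at most $C\hat q$.

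We use [13, Thm. 1]. It states that if $\chi_k\in\mathbb R^d$ is predictable and the scalar $g_k$ is conditionally centered and $\sigma$-sub-Gaussian, then, with probability at least $1-\delta'$,
$$\Big\|\bar V^{-1/2}\sum_kg_k\chi_k\Big\|^2\le\sigma^2\Big(\log\det\frac{\bar V}{N}+2\log\frac1{\delta'}\Big),\qquad\bar V:=NI+\sum_k\chi_k\chi_k^\top.$$
Now let $g_k\in\mathbb R^n$ be conditionally centered Gaussian with covariance at most $\sigma^2I$, and let $d\le Cpn$. Apply the bound to $a^\top g_k$ for $a$ in a $1/2$-net of the sphere of size at most $5^n$. With probability at least $1-\delta/4$,
$$\|\langle g_k\chi_k^\top\rangle\|\le C\sigma\big(1+\|\langle\chi_k\chi_k^\top\rangle\|\big)\sqrt{pn/T}.$$
We apply this twice:

- to $g_k=\zeta_k$ and $\chi_k=\operatorname{col}(\psi_k,\bar y_k,\nu_k)$, with filtration $\sigma(x_0,e,\omega_{0:k-1},\upsilon_{0:k})$;
- to $g_k=\nu_k$ and $\chi_k=\operatorname{col}(\psi_k,\bar y_k)$, with filtration $\sigma(x_0,e,\omega_{0:k-1},\upsilon_{0:k-1})$.

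The second application uses that the experiment is delayed. By (9), both moments in (8) at the true $\theta$ are at most $C\hat q^{3/2}\sqrt{pn/T}$. ∎

The power of the test depends on
$$\sigma_p:=\min_{\|v\|=1}\big\|v^\top[B^\star\ \ A^\star B^\star\ \cdots\ (A^\star)^{p-1}B^\star\ \ (A^\star)^p]\big\|,\tag{10}$$
which satisfies $\kappa^{-p}\le\sigma_p\le C$. The next lemma shows that a colored plant can pass only if it is close to the construction of Lemma 2.

**Lemma 5.** Let $r\le c\sigma_p$, $s\in\mathcal U_r$ and $T\ge L_0pn$, and let the inputs be i.i.d. $\mathcal N(0,I)$. Put $\eta:=p^2\sigma_p^{-1}\sqrt{n/T}$. With probability at least $1-\delta$,
$$\|\langle\xi_k\xi_k^\top\rangle-\mathbb E\langle\xi_k\xi_k^\top\rangle\|\le Cp\sqrt{pn/T}.\tag{11}$$
On this event, if $\Theta_T$ contains a point $\theta'$, then
$$\|\theta'-\theta\|\le C\eta,\tag{12}$$
$$\|\operatorname{skew}(F_1WA^\top)\|+\|F_1^{p+1}\|\le C\eta,\qquad|F|\le2\|F_1\|+Cp\eta.\tag{13}$$

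*Proof.* *Step 1: population moments.* The inputs and outputs are jointly Gaussian with covariance at most $CI$. Each of their entries appears in at most $p+3$ of the $\xi_k$. For a unit vector $a$, the sequence $(a^\top\xi_k)_k$ therefore has covariance at most $CpI$.

By [14, Lemma 1], for independent standard Gaussians $g_i$ and weights $w_i\ge0$, the sum $\sum_iw_i(g_i^2-1)$ exceeds $2\|w\|\sqrt x+2\|w\|_\infty x$ in modulus with probability at most $2e^{-x}$. Taking $x=Cpn$ and a $1/4$-net of size at most $9^{7pn}$ proves (11). Then $\hat q\le Cp$. The population versions of both moments in (8), evaluated at $\theta'$, thus have norm at most $\tau_1:=Cp^2\sqrt{n/T}$.

Write $\theta-\theta'=[\Delta_A\ \Delta_B]$, and for $i\ge0$ set
$$H_i:=\mathbb E[\omega_kx_{k-i+1}^\top]=\sum_{l\ge0}R_{i+l}(A^l)^\top.$$
For $1\le j\le p+1$, the population moments against $u_k$, $u_{k-j}$ and $y_{k-j}$ are, respectively,
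$$\Delta_B,\qquad\Delta_AA^{j-1}B,\qquad H_{j+1}+\Delta_A\Gamma_j,\tag{14}$$
where
$$\Gamma_j=A^jP_j+\sum_{i=1}^jA^{j-i}H_i,\qquad P_j:=\mathbb E\langle x_{k-j}x_{k-j}^\top\rangle.$$
We have $W\preceq P_j\preceq CI$, because each state contains a fresh innovation.

*Step 2: the model and the higher lags.* Let $d:=\sup_{h\ge2}\|R_h\|$. The Yule–Walker equations $R_h=\sum_jF_jR_{h-j}$, $h\ge1$, give
$$\|R_h\|\le C|F|\quad(h\ge1),\qquad\|R_h\|\le|F|d\quad(h\ge p+2).$$
Thus $d$ is attained at some $2\le h\le p+1$. Also, $\|H_i\|\le C|F|$ for $i\ge1$, and $\|H_{p+2}\|\le C|F|d$.

By (14), $\|H_h\|\le\tau_1+C\|\Delta_A\|$ for $2\le h\le p+2$. Since $R_h=H_h-H_{h+1}A^\top$,
$$d\le C(\tau_1+\|\Delta_A\|).\tag{15}$$
The last moment in (14) at $j=p+1$ gives
$$\|\Delta_AA^p\|\le C\|\Delta_AA^{p+1}P_{p+1}\|\le C\tau_1+C|F|(d+\|\Delta_A\|).$$
The input moments give $\|\Delta_A[B\ \cdots\ A^{p-1}B]\|\le\tau_1$.

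The matrix in (10) changes by at most $Cr$ when $\theta^\star$ is replaced by $\theta$, because $\sum_j\|A^j-(A^\star)^j\|\le Cr$. Combining these bounds with (15) yields
$$\sigma_p\|\Delta_A\|\le C\tau_1+Cr\|\Delta_A\|.$$
For $r\le c\sigma_p$, this proves (12) and $d\le C\eta$.

The population skew moment equals $\operatorname{skew}(H_0+V)$ up to an error of norm $C\|\theta-\theta'\|$. Since $H_0=R_0+R_1A^\top+H_2(A^2)^\top$,
$$\|\operatorname{skew}(R_1A^\top)\|\le C\eta.\tag{16}$$

*Step 3: the coefficients.* Expand $\omega_k=\sum_h\Psi_h\varepsilon_{k-h}$, so that $\Psi_0=I$ and $\Psi_1=F_1$. By (2),
$$\Psi_hW=\mathbb E[\omega_k\varepsilon_{k-h}^\top]=R_h-\sum_jR_{h+j}F_j^\top.$$
Hence $\|F_1W-R_1\|\le d$, and $\|\Psi_h\|\le Cd$ for $h\ge2$. The first bound and (16) control the skew term in (13).

Put $F_{p+1}:=0$. The recursion $\Psi_h=\sum_{j=1}^hF_j\Psi_{h-j}$ gives $\|F_h+F_{h-1}F_1\|\le Cd$ for $2\le h\le p+1$. Moreover,
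$$F_h+(-F_1)^h=(F_h+F_{h-1}F_1)-\big(F_{h-1}+(-F_1)^{h-1}\big)F_1.$$
Since $\|F_1\|\le1/2$, induction gives $\|F_h+(-F_1)^h\|\le Cd$ for $h\le p+1$, with $C$ independent of $h$. The case $h=p+1$ bounds $F_1^{p+1}$, and summing over $h\le p$ bounds $|F|$. ∎

### D. The Detection Boundary

The two obstructions in (13) are exactly those used in Lemma 2. This leads to a complete classification in terms of the subspace
$$\mathcal K:=\{M\in\mathfrak A:\ MW^\star A^{\star\top}\text{ is symmetric}\}.$$

**Theorem 1.** Let Assumptions 1–2 hold, and fix $p$ and $\mathfrak A$. There is $r_0>0$ such that, for each $0<r\le r_0$:

(i) If $\mathcal K=\{0\}$, then $\rho_T(\mathfrak A)\asymp T^{-1/2}$ as $T\to\infty$.

(ii) If $\mathcal K\ne\{0\}$ and no nonzero $M\in\mathcal K$ has $M^{p+1}=0$, then $\rho_T(\mathfrak A)\asymp T^{-1/(2p+2)}$ as $T\to\infty$.

(iii) Otherwise, $\rho_T(\mathfrak A)=r$ for every $T$.

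The test (8) with white inputs attains the rates in (i) and (ii). The lower bounds hold even if $\theta=\theta^\star$ is known. In this theorem, $r_0$ and the implied constants may depend on $s^\star$, $p$ and $\mathfrak A$.

*Proof.* *Lower bounds.* In case (i), modify $s^\star$ by setting $F_1=tI$. By (4), the record law changes by at most $Ct\sqrt{nT}$ in TV. Take $t$ to be a small multiple of $T^{-1/2}$.

In case (ii), fix a nonzero $M\in\mathcal K$. For small $t>0$, Lemma 2 places $(\theta^\star,W^\star,V^\star,F(tM))$ within TV distance $C\sqrt T\,t^{p+1}\|M^{p+1}\|_F$ of a white plant. Its color is at least $t\|M\|$. Take $t$ to be a small multiple of $T^{-1/(2p+2)}$.

In case (iii), choose a nonzero $M\in\mathcal K$ with $M^{p+1}=0$, and choose $t$ with $|F(tM)|=r$. The same distance is now zero.

*Upper bounds.* Lemma 4 gives the level. Let $g(M):=\|\operatorname{skew}(MWA^\top)\|$. In case (i), $g$ is positive on the unit sphere of $\mathfrak A$ at the nominal plant. In case (ii), the same holds for $g(M)+\|M^{p+1}\|$. By compactness, these functions are bounded below by some $a>0$ throughout $\mathcal U_{r_0}$ when $r_0$ is small. Since $\|F_1\|\le1$, scaling gives
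$$g(F_1)\ge a\|F_1\|\ \text{ in case (i)},\qquad g(F_1)+\|F_1^{p+1}\|\ge a\|F_1\|^{p+1}\ \text{ in case (ii)}.$$
On the event (11), acceptance and (13) therefore force $|F|=O(T^{-1/2})$ or $|F|=O(T^{-1/(2p+2)})$, respectively. Larger colors are rejected with probability at least $1-\delta$. ∎

For scalar coefficients, case (i) holds if $A^\star W^\star\ne W^\star A^{\star\top}$, and case (ii) holds otherwise. For unrestricted coefficients, case (i) never occurs. The choice between the other two cases is then governed by
$$\mu:=\min_{\|v\|=1}\big|v^\top(W^\star)^{-1}A^\star v\big|.$$
By congruence, $\mu>0$ if and only if $A^\star W^\star+W^\star A^{\star\top}$ is definite. Put
$$\bar\rho:=\min\big\{r,\ (n/T)^{1/(2p+2)}\big\}.$$

**Theorem 2.** Let Assumptions 1–2 hold, and let $\mathfrak A=\mathbb R^{n\times n}$.

(i) If $\mu>0$ and $r\le c_{p,\mu}$, then, for all $n$ and $T$,
$$c_p\,\bar\rho\le\rho_T(\mathfrak A)\le C_{p,\mu}\,\bar\rho.$$

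(ii) If $\mu=0$, then $\rho_T(\mathfrak A)=r$ for all $T$. A first-order autoregression of color $r$ has the same record law as a white plant under every experiment.

*Proof.* For (ii), choose $v\neq0$ with $v^\top(W^\star)^{-1}A^\star v=0$. The matrix $M=A^\star vv^\top(W^\star)^{-1}$ is nonzero, lies in $\mathcal K$, and has $M^2=0$. Scale it to norm $r$ and apply Lemma 2.

The lower bound in (i) is Lemma 3 with $t=c_p\bar\rho$.

For the upper bound, we may assume $T\ge L_0pn$ and $\eta\le1$, since otherwise $\rho_T\le r$ suffices. Suppose that (11) holds and the test accepts. Let
$$D:=\operatorname{sym}(A^{-1}F_1W),\qquad S:=W^{-1}A,\qquad Z:=DS.$$
Since $A^{-1}F_1W=A^{-1}(F_1WA^\top)A^{-\top}$, (13) gives
$$\|Z-A^{-1}F_1A\|\le C\eta,\qquad\|Z^{p+1}\|\le C_p\eta.$$

We now replace compactness by a dimension-free interpolation inequality, of the type studied in [15]. For $r\le c\mu$, we have $|w^\top Sw|\ge\frac\mu2\|w\|^2$ for all $w$. Taking $w=Zx$ and using $D=D^\top$,
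$$\tfrac\mu2\|Zx\|^2\le|(Sx)^\top DSZx|=|(Sx)^\top Z^2x|\le\|S\|\,\|x\|\,\|Z^2x\|.$$
Let $\Lambda:=2\|S\|/\mu$. If $Z\ne0$, choose a unit $x$ with $\|Zx\|=\|Z\|$, and set $a_j:=\|Z^jx\|$. The inequality gives $a_j^2\le\Lambda a_{j-1}a_{j+1}$, so $a_{j+1}/a_j\ge\Lambda^{-j}\|Z\|$. Multiplying over $j=0,\dots,p$ yields
$$\|Z^{p+1}\|\ge\Lambda^{-p(p+1)/2}\|Z\|^{p+1}.$$
Thus $\|Z\|\le C_{p,\mu}\eta^{1/(p+1)}$. By (13) and $\sigma_p\ge\kappa^{-p}$, acceptance on the event (11) implies
$$|F|\le C_{p,\mu}(n/T)^{1/(2p+2)}.\tag{17}$$
Together with Lemma 4, this proves the upper bound. ∎

**Remark 2.** If $x^*A=\lambda x^*$, then $x^*(AW+WA^\top)x=2\operatorname{Re}(\lambda)\,x^*Wx$. A plant whose eigenvalues have real parts of both signs therefore falls under Theorem 2(ii), whatever $W$ is. For a given $W$, plants with $A$ sufficiently close to $I$ fall under Theorem 2(i).

### E. Certificates That Survive a Passed Test

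A *certifier* runs an experiment and then either rejects or issues prescribed statements among
$$\theta\in\Theta,\qquad\Sigma\preceq\bar\Sigma,\qquad R_0\preceq\bar W,\qquad V\preceq\bar V.$$
It is *sound* if it has two properties, with the coefficients $F_j$ unrestricted:

- At each white plant in $\mathcal U_r$, it rejects with probability at most $\delta$.
- At each plant in $\mathcal U_r$, it issues a false statement with probability at most $\delta$.

A sound certifier may thus reject any colored plant. It only has to be correct when it does not reject.

**Theorem 3.** Let Assumptions 1–2 hold.

(i) At the white plant $s^\star$, every sound certifier of $V$ issues, with probability at least $1-3\delta$, a bound with
$$\lambda_{\max}(\bar V-V^\star)\ge c_p\bar\rho.\tag{18}$$
The same holds for $\bar W-W^\star$. If $A^\star W^\star+W^\star A^{\star\top}$ has eigenvalues of both signs, the right side can be replaced by a positive number independent of $T$.

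(ii) If $\mu>0$, $r\le c_{p,\mu}$ and $T\ge C_pn$, there is a sound certifier with white inputs for all four statements. At every white plant in $\mathcal U_r$, with probability at least $1-2\delta$, it achieves
$$\operatorname{diam}\Theta,\ \|\bar\Sigma-\Sigma\|\le C_p\sqrt{n/T},\qquad\|\bar W-W\|,\ \|\bar V-V\|\le C_{p,\mu}(n/T)^{1/(2p+2)}.$$

*Proof.* For (i), take $t=c_p\bar\rho$ in Lemma 3, so that every $s_v$ lies in $\mathcal U_r$ and (7) is at most $\delta$. Consider the event that the certifier issues $\bar V\prec V^\star+tI$. Such a bound is false for every $s_v$. The event therefore has probability at most $\delta$ under the mixture, and at most $2\delta$ under $s^\star$. Rejection has probability at most $\delta$, which proves (18).

For $\bar W$, use $t<0$, the bound $v^\top(W_v-W^\star)v\ge|t|/2$, and $R_0\succeq W_v$.

If both signs occur, then $n\ge2$. For a fixed small $|t|$, the continuous function $v\mapsto v^\top W_v^{-1}A^\star v$ takes both signs on the sphere, so it vanishes at some $v$. There $M_v^2=0$, and Lemma 2(i) gives $\mathbb P_{s_v}=\mathbb P_{s^\star}$ for all $T$. The preceding argument applies with this fixed $t$.

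For (ii), reject if $\Theta_T$ is empty. Otherwise, let $\hat\theta=[\hat A\ \hat B]$ be its point of least Frobenius norm, and set
$$\hat\Sigma:=\langle\tilde w_k(\hat\theta)\tilde w_k(\hat\theta)^\top\rangle,\qquad\hat V:=-\operatorname{sym}\big(\hat A^\dagger\langle\tilde w_k(\hat\theta)y_k^\top\rangle\big),\qquad\hat W:=\hat\Sigma-\hat V-\hat A\hat V\hat A^\top.$$
Suppose (11) holds and the test accepts. By (11) and (12), $\hat\theta$ and $\hat\Sigma$ have errors at most $C_p\sqrt{n/T}$. In particular, $\hat A$ has a bounded inverse.

Moreover, $\mathbb E[\tilde w_ky_k^\top]=H_1-AV$ with $\|H_1\|\le C|F|$. By (17),
$$\|\hat V-V\|,\ \|\hat W-R_0\|\le C_{p,\mu}(n/T)^{1/(2p+2)}.$$
Let $\Theta$ be the ball around $\hat\theta$ with radius equal to its error bound. Add to each covariance estimate its error bound times $I$. Lemmas 4 and 5 give soundness and the stated probability. ∎

**Remark 3.** The rate $\sqrt{\log T/T}$ of [1, Cor. 2] for $W$ and $V$ therefore depends on assuming whiteness. Testing whiteness cannot recover it. The loss also concerns certified control costs. Since $\mathbb E[x_kx_k^\top]=\mathbb E[y_ky_k^\top]-V$, the two systems of Lemma 2(ii) have expected stage costs $x_k^\top Qx_k+u_k^\top Ru_k$ that differ by $\operatorname{tr}(QD)$ under every controller. This shifts the cost level but preserves the ranking of controllers.

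The model certificate keeps the rate $T^{-1/2}$. The last result shows that its constant deteriorates with $p$ at every plant with few inputs.

**Theorem 4.** Let Assumptions 1–2 hold, and let $p<n$. Let $E_u$ be the expected input energy of the experiment under $s^\star$.

(i) For $0<t\le c$, there is a plant $s'$ with $\|A'-A^\star\|=t$, $|F|\le Ct$, and the same $B,W,V$ as $s^\star$, such that, for every experiment,
$$\mathrm{KL}(\mathbb P_{s^\star}\|\mathbb P_{s'})\le Ct^2\sigma_p^2(T+pE_u).\tag{19}$$
Consequently, at $s^\star$, every sound model certifier issues, with probability at least $1-4\delta$, a set with
$$\operatorname{diam}\Theta\ge c\min\Big\{r,\ \frac1{\sigma_p\sqrt{T+pE_u}}\Big\}.$$

(ii) If $r\le c\sigma_p$ and $T\ge L_0pn$, a sound model certifier with $E_u=mT$ achieves $\operatorname{diam}\Theta\le Cp^2\sigma_p^{-1}\sqrt{n/T}$, whatever the value of $\mu$.

(iii) If $pm<n$, then $\sigma_p\le\kappa e^{-p/\kappa}$.

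*Proof.* Drop the stars on $A$ and $B$. For (i), let $v$ attain the minimum in (10). Since $p<n$, there is a unit vector $w$ with $v^\top A^jw=0$ for $0\le j<p$. Define
$$\Delta:=twv^\top,\qquad A':=A-\Delta,\qquad F_j:=\Delta A^{j-1}\quad(1\le j\le p).$$
Then $|F|\le Ct$. The choice of $w$ gives $F_jA'=\Delta A^j$. With $\alpha(z):=I-\sum_jF_jz^j$, the following product telescopes:
$$\alpha(z)(I-A'z)=I-Az+\Delta A^pz^{p+1}.$$

Let $X:=(I-Az)^{-1}$ and $X':=(I-A'z)^{-1}\alpha(z)^{-1}$. Both have norm at most $C$, and
$$X-X'=X\Delta A^pz^{p+1}X'.$$
This difference has Frobenius norm at most $Ct\sigma_p$. The free-response spectra are $XW^\star X^*+V^\star$ and $X'W^\star X'^*+V^\star$, so their difference obeys the same bound.

The input transfer functions are $G=zXB$ and $G'=zX'(B-\sum_jz^j\Delta A^{j-1}B)$. Since $\sum_{j=1}^p\|v^\top A^{j-1}B\|\le\sqrt p\,\sigma_p$, we get $\|G-G'\|\le Ct\sqrt p\,\sigma_p$. Lemma 1 now gives (19).

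Choose $t$ equal to the claimed diameter bound, with $c$ small enough that $s'\in\mathcal U_r$ and the TV distance is at most $\delta$. Under $s^\star$, rejection and exclusion of $\theta^\star$ each have probability at most $\delta$. Exclusion of $\theta'$ has probability at most $2\delta$. Outside these events, $\Theta$ contains both points.

Part (ii) follows from Lemmas 4 and 5 by issuing the ball of radius $C\eta$ around a point of $\Theta_T$.

For (iii), choose a unit $v$ orthogonal to the $pm$ columns of $[B\ \cdots\ A^{p-1}B]$. Then $\sigma_p\le\|A^p\|$. ∎

**Remark 4.** The constants in Theorem 4(i) do not depend on $p$. Take $m=1$ and $p=n-1$. Near every regular white plant, there is then a colored plant whose state matrix differs by a fixed amount and which no level-$\delta$ test rejects with probability $1-\delta$ unless $T+nE_u\ge ce^{2n/\kappa}$. This includes controllable plants, for which the past-input instrument of [1] is valid and asymptotically identifies the model.

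## IV. Benchmark Examples

The following statements are exact calculations rather than simulations. They ask (Q1) what can be gained on the benchmark of [1], (Q2) where improvement ends, and (Q3) how large an undetectable error can be.

### A. The Three-State Benchmark (Q1)

The benchmark has
$$A^\star=\begin{bmatrix}.90&.20&0\\0&.85&.20\\.04&0&.80\end{bmatrix},\qquad W^\star=.02I,\qquad V^\star=.002I.$$
It is stable and nonsingular, and hence regular for some $\kappa$.

For $M=\operatorname{diag}(f_1,f_2,f_3)$, symmetry of $MA^{\star\top}$ means $f_iA^\star_{ji}=f_jA^\star_{ij}$. Each off-diagonal pair of $A^\star$ has exactly one nonzero entry, and the three equations force $M=0$. Thus Theorem 1(i) applies to scalar and diagonal coefficients.

The matrix $\operatorname{sym}A^\star$ is strictly diagonally dominant with positive diagonal. Thus Theorem 2(i) applies to unrestricted coefficients. The table compares these rates with Proposition 1.

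| Coefficients | Optimal boundary, attained by (8) | Test of [1], any admissible instruments |
|---|---|---|
| Scalar or diagonal | $T^{-1/2}$ | At least of order $T^{-1/(2p+2)}$ |
| Unrestricted | $T^{-1/(2p+2)}$ | Does not tend to zero |

In particular, consider the family $F_1=aI$ used in the simulations of [1]. As $a\to0$, the required record length falls from at least order $a^{-4}$ to order $a^{-2}$.

### B. A Fast Mode (Q2)

Following [1], replace the last row of $A^\star$ by $[0\ 0\ b]$, with $0<b<1$. The leading principal minors of $\operatorname{sym}A^\star$ are $.9$, $.755$ and $.755b-.009$.

For unrestricted coefficients, the boundary is therefore of order $T^{-1/(2p+2)}$ when $b>9/755$. When $b\le9/755$, it does not decrease with $T$, although $A^\star$ remains nonsingular.

### C. An Exactly Undetectable Plant (Q3)

Let $v=(1,1)^\top$ and $w=(1,-1)^\top$. Take $p=1$ and
$$A=\operatorname{diag}(\tfrac12,-\tfrac12),\quad B=v,\quad W=I,\quad V=.6I,\quad F_1=\tfrac18wv^\top.$$
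This plant is stable and controllable, and its color is $1/4$. Here $F_1^2=0$ and $D=A^{-1}F_1W=\frac14vv^\top$. By Lemma 2, under every experiment its record has the law of the white plant with
$$V^\circ=.6I-\tfrac14vv^\top,\qquad W^\circ=I+\tfrac14vv^\top+\tfrac3{32}ww^\top.$$
Every estimator that is consistent for white plants therefore converges to a measurement variance of $.1$ along $v/\sqrt2$. The true variance is six times larger. No test valid on $\mathcal H_0$ rejects this plant with probability above its level.

## V. Conclusion

This paper determined the detection boundary for weak autoregressive process noise near stable Gaussian plants with nonsingular dynamics and positive-definite noise covariances. The limit comes from a moving-average component that can be exchanged exactly for measurement noise. A convex test with one additional skew-symmetric moment attains the optimal rates.

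For unrestricted coefficients, definiteness of $AW+WA^\top$ separates the rate $(n/T)^{1/(2p+2)}$ from exact undetectability. The same slow rate limits separate covariance certificates after any test. Model certificates retain the rate $T^{-1/2}$, but under bounded input power their constant is exponential in $p$ while $pm<n$. Closing the polynomial gap in Theorem 4 and treating strongly colored noise remain open.
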